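\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\X{\mathcal{X}}
\def\G{\mathcal{G}}
\def\C{\mathcal{C}}
\def\N{\mathcal{N}}
\def\bt{{\boldsymbol{\theta}}}
\def\bv{{\boldsymbol{\vartheta}}}
\def\dW{d_{\mathrm{W}}}
\def\law{\operatorname{law}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\1{\mathbf{1}}

\begin{document}

\title[Inference after arbitrary clustering]{Inference after arbitrary clustering:\\
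the exact limiting accuracy for independent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the noise distribution is only partly known, the average signal of a data-driven cluster may not be
identifiable. We determine how accurately it can still be inferred when the clusters are computed on the full
data by an arbitrary algorithm that can be rerun. We assume that the observations are independent, that their
distributions depend continuously on individual parameters and have a common component, and that the empirical
distribution of the parameters approaches a compact class. For a bounded continuous signal, we prove that the
minimax half-width of an unconditionally valid confidence interval converges to a partial identification
constant, defined from a single observation. Clusterings that split the sample space along prespecified
boundaries already attain this constant, so no algorithm makes the limit worse. The limit is approached by a
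procedure whose number of reruns does not depend on the sample size. For Gaussian data in fixed dimension, with
a common unknown variance in $[\sigma_0^2,\sigma_1^2]$ and only a sufficiently large bound on the mean square of
the means, the limit is $(\sigma_1^2-\sigma_0^2)/(\sigma_1\sqrt{2\pi})$. With bounded means and a common unknown
covariance matrix with eigenvalues in that range, it is zero and the exact rate is $\log\log n/\log n$.

\medskip\noindent\textsc{R\'esum\'e.}
Nous \'etudions l'inf\'erence apr\`es un algorithme de classification arbitraire, pour des observations
ind\'ependantes dont les lois ont une composante commune. Sous des hypoth\`eses de continuit\'e et de
compacit\'e, la demi-longueur minimax des intervalles de confiance non conditionnels converge vers une constante
d'identification partielle. Nous \'etudions cette constante pour des donn\'ees gaussiennes de covariance inconnue
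et pour des donn\'ees de comptage.
\end{abstract}

\subjclass[2020]{62H30, 62F25, 62C20, 62C12}
\keywords{Selective inference; clustering; partial identification; unknown covariance; minimax theory}
\maketitle

\section{Context and objectives}\label{sec:context}

In \textbf{post-clustering inference}, groups are formed from a dataset and their average signals are then
compared using the same dataset. The standard application is differential expression between clusters of cells.
Since the groups are partly shaped by the noise, classical tests and intervals are invalid. We refer to
\cite{NPW} for a recent review.

A first family of solutions conditions on the selected clusters, following \cite{Lee}. It has been developed for
hierarchical clustering \cite{GBW}, for $k$-means \cite{CW} and, by Bachoc, Maugis-Rabusseau and Neuvial
\cite{BMN}, for $\ell_1$ convex clustering. These methods use Gaussian noise and an analysis of the algorithm at
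hand. Tests with an unknown variance or covariance are studied in \cite{YB,GDCN,CG}. A second family accepts any
algorithm, but runs it on a randomized copy of the data \cite{Leiner,NDGW,DZW}, which changes the clusters.
Finally, simultaneous inference \cite{Berk} over all partitions is valid for every algorithm, but the resulting
intervals do not shrink as the sample size grows.

Our starting point is \cite[Section 4.3]{BMN}. The authors ask for guarantees with a data-driven tuning parameter
and an estimated covariance matrix. They observe that, because each observation has its own mean, an unknown
covariance creates an identifiability problem, and they ask which minimal assumptions remove it. Two difficulties
are mixed in this question. Signal and noise may be confounded, and the algorithm may depend on the noise in a
complicated way. For independent observations, we show that in the large sample limit only the first difficulty
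has a cost, and we compute this cost exactly.

Let us describe the problem. We observe independent $X_1,\dots,X_n$ in a space $\X$, where $X_i$ has distribution
$Q_{\theta_i}$. The vector $\bt=(\theta_1,\dots,\theta_n)$ is deterministic and unknown. The parameter $\theta_i$
describes both the signal and the noise of observation $i$, and $m(\theta_i)\in\R$ is the signal of interest.
A \emph{rule} is any measurable map $a:\X^n\to[-1,1]^n$. Our target is
\begin{equation}\label{eq:target}
\tau=\tau(X,\bt)=\frac1n\sum_{i=1}^n a_i(X)\,m(\theta_i).
\end{equation}
The statistician can evaluate the rule on any dataset. We assume no symmetry, stability or convergence of the
rule. Preprocessing and tuning steps are part of it.

\begin{example}[two-group comparison]\label{ex:two}
Suppose that an algorithm returns two disjoint clusters $\C_1,\C_2$, with proportions $p_1,p_2>0$. Let
$\bar m_1,\bar m_2$ be the averages of $m(\theta_i)$ over them, and take
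\[
a_i=\min(p_1,p_2)\Big(\frac{\1_{i\in\C_1}}{p_1}-\frac{\1_{i\in\C_2}}{p_2}\Big).
\]
Then $\bar m_1-\bar m_2=\tau/\min(p_1,p_2)$. This is the feature-level target of \cite{BMN}. Conversely, a rule
with values in $\{-1,1\}^n$ defines a partition into two clusters, for which
\[
\tau=(p_1-p_2)\,\bar m+2p_1p_2\,(\bar m_1-\bar m_2),
\]
where $\bar m$ is the overall average signal. When the sample mean is consistent for $\bar m$, as in all the
models of Section \ref{sec:models}, lower bounds for $\tau$ thus give lower bounds for $\bar m_1-\bar m_2$.
\end{example}

If $a_i(X)=A(X_i)$ for a fixed function $A$, then \eqref{eq:target} is a classical empirical Bayes target, see
\cite{Zhang}. It has been known since Robbins \cite{Robbins} that such quantities may be only partially
identified, and confidence intervals that account for this are given in \cite{IW}. Moduli of continuity govern
the estimation of fixed functionals \cite{DL,PW}. These works rely on the target being a fixed functional or a
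sum of independent terms. In \eqref{eq:target}, changing one observation can change all the weights.

In Section \ref{sec:general}, we define a partial identification constant $\omega$ and prove that, under
Assumptions (H1) to (H4), it is the limiting minimax half-width over all rules. We also give adaptive intervals
and a procedure that uses the rule as a black box. Section \ref{sec:models} treats Gaussian data with unknown
covariance, and count data. Section \ref{sec:discussion} discusses the assumptions and limitations. The proofs
are in Appendices \ref{app:lemmas} to \ref{app:models}.

\section{The general case}\label{sec:general}

\subsection{Setting and notation}

The space $\X$ is standard Borel, and $(\Theta,d)$ is a complete separable metric space with $d\le1$. We write
$\dW$ for the Wasserstein distance of order one on the distributions on $\Theta$; it metrizes weak convergence.
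The norm $\|\cdot\|$ of a signed measure is the $L^1$ norm of its density. We let $X_{-i}$ be the sample without
$X_i$, and $G_\bt=n^{-1}\sum_i\delta_{\theta_i}$. For a distribution $G$ on $\Theta$, we set
\[
Q_G=\int Q_\theta\,dG(\theta),\qquad M_G=\int m(\theta)\,Q_\theta\,dG(\theta).
\]
Thus $dM_G/dQ_G$ is the posterior mean of $m(\theta)$ given one observation, under the prior $G$.

What is assumed about the parameters is described by a class $\G$ of distributions on $\Theta$ and by Borel
parameter sets $\Theta_n\subset\Theta^n$.

\begin{itemize}
\item[(H1)] The map $\theta\mapsto Q_\theta$ is continuous for $\|\cdot\|$, and $m:\Theta\to[-1,1]$ is continuous.
\item[(H2)] Some probability measure $\nu$ is absolutely continuous with respect to every $Q_\theta$.
\item[(H3)] The class $\G$ is non-empty and compact, and $\rho_n:=\sup_{\bt\in\Theta_n}\dW(G_\bt,\G)\to0$.
\item[(H4)] For every $G\in\G$, we have $G^{\otimes n}(\Theta_n)\to1$.
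\end{itemize}

Any bounded $m$ is covered by rescaling. Assumption (H2), the common component, holds for positive densities. It
also holds for counts that equal zero with positive probability. Assumption (H4) is used only for lower bounds.
Under (H1), the $Q_\theta$ have jointly measurable densities $q_\theta$ with respect to a probability measure
$\Lambda$, which we fix.

Every non-empty compact class has parameter sets satisfying (H3) and (H4). Let
$e_n=\sup_{G\in\G}\E\,\dW(G_\bt,G)$, where $\bt\sim G^{\otimes n}$. Then $e_n\to0$ by Lemma \ref{lem:cont}, and
Markov's inequality shows that
\begin{equation}\label{eq:star}
\Theta_n^*(\G)=\big\{\bt:\ \dW(G_\bt,\G)<\sqrt{e_n}+1/n\big\}
\end{equation}
has probability at least $1-\sqrt{e_n}$ under each $G^{\otimes n}$.

We call $\G$ \emph{hereditary} if it contains every distribution supported within the support of one of its
members. The sets $\Theta_n=\{\bt:G_\bt\in\G\}$ then satisfy (H3) and (H4). On a compact $\Theta$, this covers
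the absence of any restriction, a nuisance parameter shared by all observations, and a bound on the number of
distinct $\theta_i$.

\subsection{Characterization of the limiting accuracy}

Consider two explanations of the same population, divided into strata. A randomly chosen stratum has parameter
distribution $G$ under the first explanation and $G'$ under the second. If $Q_G=Q_{G'}$ in every stratum, the data
cannot separate the two explanations. We measure how much they can disagree about the signal.

\begin{definition}\label{def:omega}
The \emph{defect} of a random pair $(G,G')$ of distributions on $\Theta$ is
\[
\E\|Q_G-Q_{G'}\|+\dW(\E G,\G)+\dW(\E G',\G).
\]
For $\delta\ge0$, we define
\[
\omega(\delta)=\tfrac12\sup\big\{\E\|M_G-M_{G'}\|:\ (G,G')\text{ has defect at most }\delta\big\}\in[0,1].
\]
We write $\omega=\omega(0)$, or $\omega_\G$ when the class needs to be specified.
\end{definition}

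For a hereditary class, both members of a pair with defect zero belong to $\G$ almost surely. Hence, in that case,
\begin{equation}\label{eq:hered}
\omega=\tfrac12\sup\big\{\|M_G-M_{G'}\|:\ G,G'\in\G,\ Q_G=Q_{G'}\big\}.
\end{equation}

For $\alpha\in(0,1/2)$, the minimax half-width after the least favorable rule is
\[
r_n(\alpha)=\sup_a\ \inf\Big\{r\ge0:\ \text{some estimator $T$ satisfies }
\sup_{\bt\in\Theta_n}\P_\bt\big(|T-\tau|>r\big)\le\alpha\Big\}.
\]
Estimators and intervals may depend on the rule and may be randomized. We can now state our main result.

\begin{theorem}\label{thm:main}
Assume (H1) to (H3).
\begin{enumerate}
\item[(i)] We have
\[
\lim_{n\to\infty}\ \sup_a\ \inf_T\ \sup_{\bt\in\Theta_n}\E_\bt\big(|T-\tau|-\omega\big)_+=0 .
\]
\item[(ii)] Assume also (H4), and let $r<\omega$. There are rules of the form
$a_i(X)=A_{n,i}(X_i)\in\{-1,1\}$ such that any intervals $J_n$ with
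$\inf_{\bt\in\Theta_n}\P_\bt(\tau\in J_n)\ge1-\alpha$ satisfy
\[
\liminf_{n\to\infty}\ \sup_{\bt\in\Theta_n}\P_\bt\big(|J_n|\ge2r\big)\ge1-2\alpha .
\]
\end{enumerate}
Consequently, under (H1) to (H4), $r_n(\alpha)\to\omega$ for every $\alpha\in(0,1/2)$.
\end{theorem}

The rules in (ii) assign each observation to a cluster using a boundary chosen before seeing the data. By (i),
letting the boundaries depend on the whole sample does not increase the limit, even by a constant factor.

Part (i) follows from a finite sample bound. Let $H(\varepsilon)$ be the logarithm of the smallest number of
$\dW$-balls of radius $\varepsilon$, centered in $\G$, that cover $\G$. Let
\begin{equation}\label{eq:tn}
t_n=\frac12\sup_{\bt\in\Theta_n}\E_\bt\Big|\frac1n\sum_{i=1}^n\frac{d\nu}{dQ_{\theta_i}}(X_i)-1\Big| .
\end{equation}
This bounds the total variation distance between the law of the sample and its law after one randomly chosen
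observation is replaced by a draw from $\nu$. It tends to zero by Lemma \ref{lem:cont}. It is $O(n^{-1/2})$ if
the divergences $\chi^2(\nu\,\|\,Q_\theta)$ are bounded.

\begin{theorem}\label{thm:finite}
Assume (H1) to (H3). Let $\varepsilon,\delta\in(0,1]$ and $s=\sqrt{8t_n(H(\varepsilon)+2\varepsilon^{-4})}$. For
every rule, there is a non-randomized estimator $T$ with values in $[-1,1]$ such that
\[
\sup_{\bt\in\Theta_n}\E_\bt\big(|T-\tau|-\omega(\delta)\big)_+\le6\sqrt{\frac{s+\varepsilon+\rho_n}{\delta}} .
\]
\end{theorem}

Let us outline the proof. By a minimax theorem, it suffices to treat an arbitrary prior on $\bt$. The pinning
lemma of \cite{Montanari,RT} splits the posterior into a bounded number of states, within each of which $\tau$ is
nearly constant. Work on replica symmetry, such as \cite{BP}, typically reveals side information to single out
one state. That is not available here, and several states do coexist when the model is not identified. We must
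bound the distance between them.

To this end, we show that the posterior weights of the states hardly change when a typical observation is
deleted (Lemma \ref{lem:stab}). A related change of measure is used for Gaussian channels in \cite{Dytso}. It
follows that two coexisting states give almost the same prediction for a deleted observation. We then turn their
leave-one-out marginals into a random pair with small defect, to which Definition \ref{def:omega} applies.

\subsection{Adaptive intervals}

The constant $\omega$ is a worst case over all populations. Intervals can adapt to the population at hand. For
$Q\in\mathcal Q:=\{Q_G:G\in\G\}$, let $\omega[Q]$ be the constant of the class $\G_Q=\{G\in\G:Q_G=Q\}$.

\begin{corollary}\label{cor:adapt}
Assume (H1) to (H3). For every sequence of rules, there are intervals $J_n$ with
$\inf_{\bt\in\Theta_n}\P_\bt(\tau\in J_n)\to1$ and the following property. For every $Q\in\mathcal Q$ and every
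sequence $\bt^n\in\Theta_n$ with $\|Q_{G_{\bt^n}}-Q\|\to0$,
\[
|J_n|\le2\,\omega[Q]+o_\P(1).
\]
Under (H4), this is optimal at every $Q$: for each $r<\omega[Q]$, the lower bound of Theorem \ref{thm:main}(ii)
holds along some such sequence $\bt^n$.
\end{corollary}

\subsection{A procedure based on a bounded number of reruns}

The estimator of Theorem \ref{thm:finite} is not explicit. However, $\tau$ is close to its analogue on $k$ random
rows, and freezing the other rows leaves a rule on $k$ observations. This reduces the problem to one whose size
does not depend on $n$. The following procedure takes two integers $k,K$ and a finite set
$\mathcal V\subset\Theta^k$.

\begin{algo}\label{algo}
\leavevmode
\begin{enumerate}
\item Draw distinct indices $i_1,\dots,i_k$ uniformly at random.
\item For each $l\le k$, draw $U_l$ uniformly in $\{1,\dots,K\}$. Set $Z_{l,U_l}=X_{i_l}$, and draw the other
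entries of $(Z_{l,1},\dots,Z_{l,K})$ independently from $\Lambda$.
\item For each $u\in\{1,\dots,K\}^k$, run the rule on the dataset $X^u$ in which each row $i_l$ is replaced by
$Z_{l,u_l}$.
\item For $t=(t_u)_u$ with entries in $[-1,1]$ and $\bv\in\Theta^k$, set
\[
\widehat R(t,\bv)=\frac1{K^k}\sum_u\prod_{l=1}^kq_{\vartheta_l}(Z_{l,u_l})\,
\Big(\Big|t_u-\frac1k\sum_{l=1}^ka_{i_l}(X^u)\,m(\vartheta_l)\Big|-\omega\Big)_+ .
\]
Let $\hat t$ be the lexicographically first minimizer of $\max_{\bv\in\mathcal V}\widehat R(t,\bv)$, and return
$T=\hat t_U$.
\end{enumerate}
\end{algo}

The procedure calls the rule $K^k$ times, and step (4) is a linear program.

\begin{theorem}\label{thm:algo}
Assume (H1) to (H3), and let $\eta>0$. There are $k$, $K$ and $\mathcal V$, depending neither on $n$ nor on the
rule, such that the output of Algorithm \ref{algo} satisfies
\[
\limsup_{n\to\infty}\ \sup_a\ \sup_{\bt\in\Theta_n}\E_\bt\big(|T-\tau|-\omega\big)_+\le\eta .
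\]
\end{theorem}

\begin{remark}[additional features]\label{rem:features}
The rule may also use a random seed, or any number of other features, provided that they are independent of $X$.
It suffices to hold them fixed in step (3) and to condition on them, since the bound is uniform over rules. With
independent features, only the feature under study needs a model.
\end{remark}

\section{Gaussian and count data}\label{sec:models}

Throughout this section, $\alpha\in(0,1/2)$ is fixed, and $\Theta_n$ consists of all vectors that satisfy the
stated restrictions.

\subsection{Gaussian data with unknown covariance}

Let $X_i\sim\N(\mu_i,\Delta_i)$ in $\R^p$, with $p$ fixed and $\Delta_i$ positive definite. Here
$\theta_i=(\mu_i,\Delta_i)$, and $m(\theta_i)$ is the $j$-th coordinate of $\mu_i$, for a fixed feature $j$. Let
$0<\sigma_0<\sigma_1$. The next result answers the question of \cite{BMN} for four natural assumptions.

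\begin{proposition}\label{prop:gauss}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $\Delta_i=\sigma^2I_p$ for a common unknown $\sigma\in[\sigma_0,\sigma_1]$, and that
$n^{-1}\sum_i|\mu_i|^2\le V$, where $V>p(\sigma_1^2-\sigma_0^2)$. Then
\[
r_n(\alpha)\longrightarrow\frac{\sigma_1^2-\sigma_0^2}{\sigma_1\sqrt{2\pi}} .
\]
\item[(b)] If the $\theta_i$ lie in a fixed compact set and the $\Delta_i$ are all equal, then
$r_n(\alpha)\to0$.
\item[(c)] If the $\theta_i$ lie in a fixed compact set and take a bounded number of distinct values, then
$r_n(\alpha)\to0$.
\item[(d)] If $p=1$ and the $\theta_i$ vary freely in a compact rectangle with non-empty interior, then
$r_n(\alpha)$ has a positive limit. This remains true for $\Theta_n=\Theta_n^*(\{G_0\})$, where $G_0$ is the
uniform distribution on the rectangle.
\end{enumerate}
\end{proposition}

In the last case of (d), the limiting distribution of the parameters is known exactly, and yet consistent
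inference is impossible for some rules. Identification in the whole population is therefore not the right
criterion. This is why Definition \ref{def:omega} involves strata.

Comparing (a) and (b) shows that bounded means remove the identifiability problem, while a second moment bound
does not. Theorem \ref{thm:finite} also gives the exact rate under this assumption.

\begin{theorem}\label{thm:rate}
Suppose that $|\mu_i|\le1$ and $\Delta_i=\Delta$ for all $i$, where $\Delta$ is unknown with eigenvalues in
$[\sigma_0^2,\sigma_1^2]$. There are constants $c,C>0$, depending only on $p,\sigma_0,\sigma_1,\alpha$, such that
for $n$ large enough,
\[
c\,\frac{\log\log n}{\log n}\le r_n(\alpha)\le C\,\frac{\log\log n}{\log n} .
\]
\end{theorem}

This is the rate found by Kotekal \cite{Kotekal} for estimating the variance alone, in dimension one. An
arbitrary clustering step does not slow it down.

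\subsection{Count data}

Here $X_i$ is the count of the feature under study. Other features can be included by Remark \ref{rem:features}.
Let $0\le b_0<b_1$.

\begin{proposition}\label{prop:counts}
\leavevmode
\begin{enumerate}
\item[(a)] If $X_i$ is Poisson with mean $m(\theta_i)\in[b_0,b_1]$, then $r_n(\alpha)\to0$.
\item[(b)] Suppose that $X_i$ is negative binomial, with mean $m(\theta_i)\in[b_0,b_1]$ and a common unknown size
parameter in $[\gamma_0,\gamma_1]$, where $0<\gamma_0<\gamma_1$. Then $r_n(\alpha)\to0$ if and only if $b_0>0$.
\item[(c)] If $X_i$ is binomial with $N$ trials and success probability $m(\theta_i)\in[b_0,b_1]$, where $b_1<1$,
then $r_n(\alpha)\to\big((b_1-b_0)/2\big)^{N+1}$.
\end{enumerate}
\end{proposition}

By (b), an unknown overdispersion prevents consistent inference when some cells may express the gene at
arbitrarily low levels.

\section{Discussion}\label{sec:discussion}

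\subsection{Overview of the contributions}

Under (H1) to (H4), the accuracy attainable after every clustering algorithm can be found without studying any
algorithm.

(a) One expresses the assumptions on signal and noise as a class $\G$, and computes $\omega$ from the model for one
observation.

(b) Consistent inference after every rule is possible if and only if $\omega=0$. Otherwise $\omega$ is the exact
limiting half-width, and $\omega[Q]$ is its counterpart at a given population.

(c) The limit $\omega$ is approached with a bounded number of reruns, and the conclusions concern the clusters of
the original data.

In particular, for independent rows, the results apply to the aggregated convex clusterings of \cite{BMN} with a
data-driven regularization parameter and an unknown covariance between features.

\subsection{On the common component assumption}

Without (H2), an algorithm can defeat inference in a fully identified model.

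\begin{proposition}\label{prop:counter}
Let $\Theta=\X=\{-1,0,1\}$ and $m(\theta)=\theta$, and let $Q_\theta$ be uniform on $\X\setminus\{\theta\}$. Let
$\G$ contain all distributions and $\Theta_n=\Theta^n$. Then (H1), (H3) and (H4) hold, and $\omega=0$. However,
$r_n(\alpha)\ge1/4$ for all $n$ and all $\alpha\le0.15$.
\end{proposition}

The rule in the proof is built from a random code. Elder \cite{Elder} uses codes in a similar spirit, to create
posterior uncertainty in adaptive data analysis.

\subsection{Conditional and unconditional validity}

Our guarantees are unconditional. If the hypothesis $\tau=0$ is rejected when the interval excludes zero, then the
probability that it is both true and rejected is controlled, as discussed in \cite[Section 2.3.3]{BMN}. Since the
non-coverage probability can be made to tend to zero, Markov's inequality shows that the coverage conditional on
the clustering then tends to one in probability. We do not obtain coverage conditional on every possible
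clustering, which the methods of \cite{GBW,BMN} provide in their settings.

\subsection{Limitations}

The parameters of Algorithm \ref{algo} come from compactness arguments and are far too large for practical use.
The algorithm shows what black-box access allows, and we report no numerical experiments. Our limits concern the
least favorable rule, so a particular algorithm may permit shorter intervals. Finally, dependent observations,
which \cite{BMN} allows when the covariance is known, are not covered.

\appendix

\section{Technical lemmas and their proofs}\label{app:lemmas}

We repeatedly use the following consequence of (H3). If $\bt^n\in\Theta_n$, then every subsequence of
$(G_{\bt^n})$ has a further subsequence that converges to a member of $\G$.

\begin{lemma}\label{lem:cont}
Assume (H1) to (H3). The maps $G\mapsto Q_G$ and $G\mapsto M_G$ are continuous from $\dW$ to $\|\cdot\|$. Moreover,
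$\omega(\delta)\to\omega$ as $\delta\downarrow0$, and $e_n\to0$ and $t_n\to0$.
\end{lemma}

\begin{proof}
Continuity follows from Skorokhod's representation theorem and dominated convergence.

Consider random pairs $(G_k,G_k')$ whose defects tend to zero. Along a subsequence, $\E G_k$ and $\E G_k'$ converge
to members of $\G$. These mean measures are tight, hence so are the laws of the pairs. Along a further
subsequence, the pairs converge in law. The limit has defect zero, and $\E\|M_{G_k}-M_{G'_k}\|$ converges to the
corresponding quantity for the limit, because the integrands are bounded and continuous. Thus
$\omega(\delta)\to\omega$.

With $\bt\sim G^{\otimes n}$, the function $G\mapsto\E\,\dW(G_\bt,G)$ is $2$-Lipschitz, by coupling. It tends to zero
pointwise, hence uniformly on the compact set $\G$.

Finally, let $u_L(\theta)=\E_\theta(d\nu/dQ_\theta-L)_+=\|(\nu-LQ_\theta)_+\|$. This function is continuous, bounded
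by one, and decreases to zero as $L\to\infty$. The terms in \eqref{eq:tn} have mean one. Truncating them at $L$ gives
\[
2t_n\le\sqrt{L/n}+2\sup_{\bt\in\Theta_n}\int u_L\,dG_\bt .
\]
Hence $\limsup_nt_n\le\sup_{G\in\G}\int u_L\,dG$, which tends to zero as $L\to\infty$ by Dini's theorem.
\end{proof}

In the next two lemmas, $\bt$ has a finitely supported prior on $\Theta_n$. A \emph{side variable} is a random
variable with finitely many values that is independent of $X$ given $\bt$. A \emph{sign for $j$} is a variable
$B\in\{-1,1\}$ with $\E[B\mid\bt]=m(\theta_j)$, drawn independently of all other variables given $\bt$.

\begin{lemma}[deleting one observation]\label{lem:stab}
If $W$ is a side variable with values in a set of size $N$, then
\[
\frac1n\sum_{i=1}^n\E\big\|\law(W\mid X)-\law(W\mid X_{-i})\big\|\le\sqrt{8t_n\log(2N)} .
\]
\end{lemma}

\begin{proof}
Let $\widetilde W$ be equal to $W$ with probability $1/2$, and to an independent uniform value otherwise. Its
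posterior $p(w\mid x)$ is at least $1/(2N)$; we take it uniform where it is undefined. The loss
$\ell(w,x)=-\log p(w\mid x)$ thus lies in $[0,\log(2N)]$.

Let $X'$ be obtained from $X$ by replacing a uniformly chosen coordinate by an independent draw from $\nu$. Given
$(\bt,\widetilde W)$, the law of $X'$ has density $n^{-1}\sum_i(d\nu/dQ_{\theta_i})(x_i)$ with respect to the law
of $X$. Therefore
\[
\E\,\ell(\widetilde W,X')-\E\,\ell(\widetilde W,X)\le t_n\log(2N).
\]
The second expectation is the conditional entropy $\mathsf H(\widetilde W\mid X)$. When coordinate $i$ is replaced,
$X'$ is a function of $X_{-i}$ and of independent randomness. By Gibbs' inequality, the first expectation is thus at
least $n^{-1}\sum_i\mathsf H(\widetilde W\mid X_{-i})$. It follows that
\[
\frac1n\sum_{i=1}^n\E\,\mathrm{KL}\big(\law(\widetilde W\mid X)\,\big\|\,\law(\widetilde W\mid X_{-i})\big)
\le t_n\log(2N).
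\]
We conclude by the inequalities of Pinsker and Jensen, since the difference of the two posteriors of $W$ is twice
that of $\widetilde W$.
\end{proof}

The next lemma is a form of the pinning lemma of \cite{Montanari,RT}. We include its proof for completeness.

\begin{lemma}\label{lem:pin}
Let $W_0$ be a side variable and $\varepsilon\in(0,1]$. By appending at most $\varepsilon^{-4}$ signs to $W_0$, one
can obtain a side variable $W$ such that $\E\big|\tau-\E[\tau\mid X,W]\big|\le\varepsilon$ for every rule.
\end{lemma}

\begin{proof}
Write $m_i=m(\theta_i)$. For a side variable $W$, set
\[
v(W)=\frac1n\sum_i\E\Var(m_i\mid X,W)\in[0,1],\qquad
c(W)=\frac1{n^2}\sum_{i,j}\E\big[\Cov(m_i,m_j\mid X,W)^2\big].
\]
A new sign $B$ for $j$ has variance at most one, and $\Cov(m_i,B\mid X,W)=\Cov(m_i,m_j\mid X,W)$. Linear regression on
$B$ shows that appending it decreases $v$ by at least $n^{-1}\sum_i\E[\Cov(m_i,m_j\mid X,W)^2]$. For the best $j$, the
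decrease is at least $c(W)$. We thus reach $c(W)\le\varepsilon^4$ in at most $\varepsilon^{-4}$ steps. Since
$|a_i|\le1$, the Cauchy--Schwarz inequality then gives $\E\Var(\tau\mid X,W)\le c(W)^{1/2}\le\varepsilon^2$.
\end{proof}

\begin{lemma}\label{lem:mid}
Let $Z,Z'$ be independent and identically distributed in $[-1,1]$, and let $r\ge0$. There is a smallest
$t\in[-1,1]$ such that $\E(Z-t-r)_+=\E(t-r-Z)_+$, and it satisfies
\[
\E\big(|Z-t|-r\big)_+\le\Big(\tfrac12\,\E\big(|Z-Z'|-2r\big)_+^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Existence follows from continuity and the intermediate value theorem. Let $e$ be the common value of the two
expectations, so that the left-hand side is $2e$. By independence and $xy\le(x+y)^2/4$,
\[
e^2=\E\big[(Z-t-r)_+(t-r-Z')_+\big]\le\tfrac14\,\E(Z-Z'-2r)_+^2=\tfrac18\,\E\big(|Z-Z'|-2r\big)_+^2 .\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:general}}\label{app:general}

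\begin{proof}[Proof of Theorem \ref{thm:finite}]
Write $r=\omega(\delta)$ and $\rho=\varepsilon+\rho_n$.

\smallskip\noindent\textbf{Step 1: reduction to a prior.}
The estimators with values in $[-1,1]$ form a convex, weakly compact subset of $L^2(\Lambda^{\otimes n})$. On this
set, each risk $T\mapsto\E_\bt(|T-\tau|-r)_+$ is convex and norm continuous, hence weakly lower semicontinuous.
For a family of convex lower semicontinuous functions on a compact convex set, the minimax theorem \cite{Fan} states
that the minimum of their supremum equals the supremum of the minima of their finite convex combinations. It thus
suffices to bound the Bayes risk of any finitely supported prior on $\Theta_n$. We fix such a prior. All posterior
quantities are defined by Bayes' formula, with $0/0=0$.

\smallskip\noindent\textbf{Step 2: the states.}
Take the cover of $\G$ that defines $H(\varepsilon)$, and let $W_0$ be the index of a center closest to $G_\bt$.
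Let $W$ be given by Lemma \ref{lem:pin}. To each value $w$ corresponds a center $G^*_w\in\G$ such that
\begin{equation}\label{eq:center}
\dW(G_\bt,G^*_W)\le\rho .
\end{equation}
The number $N$ of values of $W$ satisfies $\log(2N)\le H(\varepsilon)+2\varepsilon^{-4}$. Let $I$ be uniform on
$\{1,\dots,n\}$ and independent of the other variables. Lemma \ref{lem:stab} gives
\begin{equation}\label{eq:stabW}
\E\big\|\law(W\mid X)-\law(W\mid I,X_{-I})\big\|\le s .
\end{equation}
Define
\[
\hat m_j(w)=\E[m(\theta_j)\mid X,W=w],\qquad\hat m_j^{-i}(w)=\E[m(\theta_j)\mid X_{-i},W=w].
\]
Apply Lemma \ref{lem:stab} to the prior conditioned on $W=w$ and to a new sign for $j$, and average over $w$.
Since $\log4\le2$, this gives
\begin{equation}\label{eq:stabm}
\E\big|\hat m_j(W)-\hat m_j^{-I}(W)\big|\le s\qquad\text{for every }j .
\end{equation}

\smallskip\noindent\textbf{Step 3: a second state.}
We add a variable $W'$ to $(\bt,X,W,I)$ in two ways. Under $\P$, it is drawn from $\law(W\mid X)$. Under
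$\widetilde\P$, it is drawn from $\law(W\mid I,X_{-I})$. By \eqref{eq:stabW}, $\|\P-\widetilde\P\|\le s$. Set
\[
D_j=|\hat m_j(W)-\hat m_j(W')|,\qquad Y=\Big(\frac1n\sum_{j=1}^nD_j-2r\Big)_+ .
\]
Define $Y^-$ in the same way as $Y$, with $\hat m_j^{-I}$ in place of $\hat m_j$. The variables $D_j$, $Y$ and $Y^-$
lie in $[0,2]$. Under $\P$, the triples $(I,X,W')$ and $(I,X,W)$ have the same law, so \eqref{eq:stabm} yields
\begin{equation}\label{eq:stabY}
\E|Y-Y^-|\le2s .
\end{equation}
Under $\P$, the index $I$ is independent of $(\bt,X,W,W')$. As $|D_I-2r|\le2$, we obtain
\begin{equation}\label{eq:self}
\E Y^2=\E\big[Y(D_I-2r)\big]\le\E\big[Y^-(D_I-2r)\big]+4s\le\widetilde\E\big[Y^-(D_I-2r)\big]+8s .
\end{equation}

\smallskip\noindent\textbf{Step 4: the deleted observation.}
Let $\mathcal F$ be generated by $(I,X_{-I},W,W')$. Let $G$ and $G'$ be the values of
$\law(\theta_I\mid I,X_{-I},W=w)$ at $w=W$ and at $w=W'$. Then $G$, $G'$ and $Y^-$ are $\mathcal F$-measurable. Under
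$\widetilde\P$ and given $\mathcal F$, we have $\theta_I\sim G$ and $X_I\sim Q_G$.

Let $f,f',h,h'$ be the densities of $Q_G,Q_{G'},M_G,M_{G'}$. By Bayes' formula, $D_I=|h/f-h'/f'|(X_I)$. Since
$|h|\le f$ and $|h'|\le f'$,
\begin{equation}\label{eq:onesite}
\widetilde\E[D_I\mid\mathcal F]=\int\Big|h-\frac{h'}{f'}f\Big|\,d\Lambda\le\|M_G-M_{G'}\|+\|Q_G-Q_{G'}\| .
\end{equation}
Let $\bar Q=\law(X_I\mid I,X_{-I})$. Then $\E\|Q_G-\bar Q\|$ equals the left-hand side of \eqref{eq:stabW}. Indeed, both
are the expected distance between the law of $(W,X_I)$ given $(I,X_{-I})$ and the product of its marginals. Under
$\widetilde\P$, the variables $W$ and $W'$ are independent and identically distributed given $(I,X_{-I})$. Hence
$\widetilde\E\|Q_G-Q_{G'}\|\le2s$, and
\begin{equation}\label{eq:pred}
\widetilde\E\big[Y^-\|Q_G-Q_{G'}\|\big]\le4s .
\end{equation}
Combining \eqref{eq:self}, \eqref{eq:onesite} and \eqref{eq:pred}, we get
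\begin{equation}\label{eq:half}
\E Y^2\le\widetilde\E\big[Y^-(\|M_G-M_{G'}\|-2r)\big]+12s .
\end{equation}

\smallskip\noindent\textbf{Step 5: random pairs with small defect.}
For $z=(w,w')$, let $\1_z$ be the indicator of $\{(W,W')=z\}$ and $b_z=\widetilde\E[Y^-\1_z]$. When $b_z>0$, let $\P_z$
have density $Y^-\1_z/b_z$ with respect to $\widetilde\P$, and let $\delta_z$ be the defect of $(G,G')$ under $\P_z$.
Terms with $b_z=0$ are omitted below. Considering the cases $\delta_z\le\delta$ and $\delta_z>\delta$, we see that
$\E_z\|M_G-M_{G'}\|\le2r+2\delta_z/\delta$. Thus \eqref{eq:half} gives
\begin{equation}\label{eq:defects}
\E Y^2\le12s+\frac2\delta\sum_zb_z\delta_z .
\end{equation}

By \eqref{eq:pred}, the first term of the defect contributes at most $4s$ to this sum. For the second term, consider
the measures on $\Theta$
\[
\tilde\kappa_z=\widetilde\E[Y^-\1_z\,\delta_{\theta_I}]=b_z\,\E_zG,\qquad
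\kappa_z=\E[Y\1_z\,\delta_{\theta_I}]=\E[Y\1_z\,G_\bt],
\]
where $\delta_{\theta_I}$ is the point mass at $\theta_I$. By \eqref{eq:stabY} and $\|\P-\widetilde\P\|\le s$, we have
$\sum_z\|\tilde\kappa_z-\kappa_z\|\le4s$. Let $\varphi$ be $1$-Lipschitz with $\int\varphi\,dG^*_w=0$. Then
$|\varphi|\le1$, and \eqref{eq:center} gives $\int\varphi\,d\kappa_z\le\rho\,\E[Y\1_z]$. By Kantorovich duality,
\[
b_z\,\dW(\E_zG,\G)\le\sup_\varphi\int\varphi\,d\tilde\kappa_z\le\|\tilde\kappa_z-\kappa_z\|+\rho\,\E[Y\1_z].
\]
The second term thus contributes at most $4s+2\rho$. The third term contributes the same amount, because exchanging
$W$ and $W'$ preserves $Y^-$ and the law of $(I,X_{-I},W,W')$ under $\widetilde\P$. Therefore
$\sum_zb_z\delta_z\le12s+4\rho$, and \eqref{eq:defects} yields
\[
\E Y^2\le\frac{36s+8\rho}{\delta}.
\]

\smallskip\noindent\textbf{Step 6: the estimator.}
Let $\tau_w=n^{-1}\sum_ja_j(X)\,\hat m_j(w)$, so that $\tau_W=\E[\tau\mid X,W]$. Under $\P$ and given $X$, the variables
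$\tau_W$ and $\tau_{W'}$ are independent and identically distributed. Moreover $(|\tau_W-\tau_{W'}|-2r)_+\le Y$. Let
$T(X)$ be given by Lemma \ref{lem:mid}, applied conditionally on $X$. By Lemma \ref{lem:pin} and Jensen's inequality,
\[
\E\big(|T-\tau|-r\big)_+\le\varepsilon+\sqrt{\frac{\E Y^2}2}\le\varepsilon+\sqrt{\frac{18s+4\rho}\delta}
\le6\sqrt{\frac{s+\rho}\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (i), Theorem \ref{thm:finite} and $t_n\to0$ bound the limit superior by
$\omega(\delta)-\omega+6\sqrt{\varepsilon/\delta}$. We let $\varepsilon\to0$, then $\delta\to0$, and use Lemma
\ref{lem:cont}.

For (ii), take a random pair $L=(G,G')$ with defect zero and $\E\|M_G-M_{G'}\|=2r+2\eta$, where $\eta>0$. Let
$A_L\in\{-1,1\}$ be the sign of the density of $M_G-M_{G'}$, with the value $1$ where it vanishes. Set
$v=\E\int A_L\,dM_G$ and $v'=\E\int A_L\,dM_{G'}$. Then $v-v'=2r+2\eta$.

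Draw independent copies $L_i=(G_i,G_i')$ of $L$, and use the rule $a_i(X)=A_{L_i}(X_i)$. Given these copies, draw the
$\theta_i$ independently, from $G_i$ under a first prior and from $G_i'$ under a second one. By the law of large
numbers and (H4), the event $\{\bt\in\Theta_n,\ \tau\ge v-\eta\}$ has probability tending to one under the first
prior. The same holds for $\{\bt\in\Theta_n,\ \tau\le v'+\eta\}$ under the second. For each $n$, we can therefore fix
$L_1,\dots,L_n$, with $Q_{G_i}=Q_{G'_i}$ for all $i$, so that both conditional probabilities tend to one. The rule is
now deterministic, and $X$ has the same law under the two priors.

Under this common law, $J_n$ meets $[v-\eta,\infty)$ with probability at least $1-\alpha-o(1)$, and likewise for
$(-\infty,v'+\eta]$. Hence $|J_n|\ge2r$ with probability at least $1-2\alpha-o(1)$, which proves (ii). Note that (H4)
was used only for $\E G$ and $\E G'$.

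Finally, (i) and Markov's inequality give $\limsup_nr_n(\alpha)\le\omega$, and (ii) gives
$\liminf_nr_n(\alpha)\ge\omega$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
Fix $\eta>0$, and cover the compact set $\mathcal Q$ by balls of radius $\eta$ with centers
$Q^1,\dots,Q^L\in\mathcal Q$. Let $\mathcal A$ be the finite family of sets on which the density of one center exceeds
that of another. Let $P_n$ be the empirical distribution of the data, and let $\hat l$ minimize
$\max_{A\in\mathcal A}|Q^l(A)-P_n(A)|$. The minimum distance inequality \cite[Chapter 6]{DevLug} reads
\[
\|Q^{\hat l}-Q_{G_\bt}\|\le3\min_l\|Q^l-Q_{G_\bt}\|+4\max_{A\in\mathcal A}|P_n(A)-Q_{G_\bt}(A)| .
\]
By (H3) and Chebyshev's inequality, the right-hand side is at most $4\eta$ with probability tending to one, uniformly
on $\Theta_n$. Define
\[
\G_l=\{G\in\G:\|Q_G-Q^l\|\le4\eta\},\qquad\Theta_{n,l}=\{\bt\in\Theta_n:\|Q_{G_\bt}-Q^l\|\le4\eta\}.
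\]
These satisfy (H3). Let $T_l$ be the estimators given by Theorem \ref{thm:main}(i), and let $J_n$ have center
$T_{\hat l}$ and half-width $\omega_{\G_{\hat l}}+\eta$. By a union bound over the $l$ with $\bt\in\Theta_{n,l}$, the
event $\{\bt\in\Theta_{n,\hat l},\ \tau\in J_n\}$ has probability tending to one, uniformly. This remains true if
$\eta=\eta_n\to0$ slowly enough.

Suppose that $Q_{G_{\bt^n}}\to Q$. On this event, every $G\in\G_{\hat l}$ satisfies $\|Q_G-Q\|=o(1)$, hence
$\dW(G,\G_Q)=o(1)$ by compactness. Lemma \ref{lem:cont}, applied to $\G_Q$, gives
$\omega_{\G_{\hat l}}\le\omega[Q]+o(1)$.

For the lower bound, apply Theorem \ref{thm:main}(ii) to $\G_Q$ and the sets $\Theta_n\cap\Theta_n^*(\G_Q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algo}]
It suffices to prove the bound with $9\eta$ in place of $\eta$, for $\eta<1/2$. Apply Theorem \ref{thm:main}(i) to
the open sets $\Theta_k^*=\Theta_k^*(\G)$ of \eqref{eq:star}. We can choose $k$ such that $k^{-1/2}\le\eta$ and
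$\sqrt{e_k}\le\eta$, and such that every rule on $k$ observations has a non-randomized estimator $T^*\in[-1,1]$ with
risk at most $\eta$ on $\Theta_k^*$. Risks refer to the loss $(|T-\tau|-\omega)_+\le2$.

\smallskip\noindent\textbf{Choice of $\mathcal V$.}
Consider the continuous pseudo-distance
\[
D(\bv,\bv')=\sum_{l=1}^k\big(\|Q_{\vartheta_l}-Q_{\vartheta'_l}\|+|m(\vartheta_l)-m(\vartheta'_l)|\big).
\]
Since $\G$ is tight, there is a finite union $O$ of open $D$-balls of radius $\eta/2$ with
$G^{\otimes k}(O)\ge1-\eta$ for all $G\in\G$. Form $\mathcal V$ by choosing a point of $\Theta_k^*$ in each ball that
meets $\Theta_k^*$.

Let $\bt'=(\theta_{i_1},\dots,\theta_{i_k})$. Along any sequence with $G_{\bt^n}\to G\in\G$, this vector converges in law
to $G^{\otimes k}$. By the portmanteau theorem, $\bt'\in O\cap\Theta_k^*$ with probability at least $1-2\eta-o(1)$,
uniformly on $\Theta_n$. On this event, $D(\bt',\bv)\le\eta$ for some $\bv\in\mathcal V$.

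\smallskip\noindent\textbf{The reduced problem.}
Let $\tau'=k^{-1}\sum_la_{i_l}(X)\,m(\theta_{i_l})$. Sampling without replacement gives $\E|\tau'-\tau|\le k^{-1/2}$.
Condition on the indices and on the other rows. The weights $(a_{i_l})_l$ then form a rule on $k$ observations, with
target $\tau'$. Let $T^*$ be its estimator.

Let $\E_\Lambda$ denote expectation when all the $Z_{l,u}$ are independent with law $\Lambda$. With respect to this law
and an independent uniform $U$, the actual law of $(Z,U)$ has density $\prod_lq_{\theta_{i_l}}(Z_{l,U_l})$. Since
$\hat t$ is a function of $Z$ alone, the conditional risk of $T$ for $\tau'$ is exactly
$\E_\Lambda\widehat R(\hat t,\bt')$. Moreover,
\[
\E_\Lambda\sup_t\big|\widehat R(t,\bv)-\widehat R(t,\bv')\big|\le2D(\bv,\bv').
\]
Set $t^*_u=T^*(Z_{1,u_1},\dots,Z_{k,u_k})$. If $\bt'\in O\cap\Theta_k^*$, the definition of $\hat t$ shows that the
conditional risk is at most $2\eta+\E_\Lambda\max_{\bv\in\mathcal V}\widehat R(t^*,\bv)$.

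\smallskip\noindent\textbf{Choice of $K$.}
For $\bv\in\mathcal V$, we have $\E_\Lambda\widehat R(t^*,\bv)\le\eta$. Group the indices $u$ into orbits under addition
of $(1,\dots,1)$ modulo $K$. This writes $\widehat R(t^*,\bv)$ as an average of means of $K$ independent and
identically distributed terms. Each term is bounded by $2\prod_lq_{\vartheta_l}(Z_{l,u_l})$, which is integrable and does
not depend on the rule. By truncation, $\widehat R(t^*,\bv)$ converges to its mean in $L^1$ as $K\to\infty$, uniformly
over rules. We choose $K$ such that $\E_\Lambda\max_{\bv\in\mathcal V}\widehat R(t^*,\bv)\le2\eta$.

The total risk is then at most $\eta+4\eta+2(2\eta+o(1))=9\eta+o(1)$.
\end{proof}

\section{Proofs for Sections \ref{sec:models} and \ref{sec:discussion}}\label{app:models}

Gaussian densities satisfy $\mu\,q_\theta(x)=x\,q_\theta(x)+\Delta\nabla q_\theta(x)$. Hence, if $f_G$ is the density of
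$Q_G$, the density of $M_G$ is
\begin{equation}\label{eq:tweedie}
x_jf_G(x)+\int\big(\Delta\nabla q_\theta(x)\big)_j\,dG(\theta).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
(a) Let $\G$ consist of the distributions on $\R^p\times[\sigma_0,\sigma_1]$ with $\sigma$ constant and
$\int|\mu|^2dG\le V$. This class is compact. Consider a pair with defect zero, and let $\sigma\ge\sigma'$ be the constants
of its two mean measures. Almost surely $f_G=f_{G'}=f$, and $f$ is a mixture of Gaussian densities with covariance
$\sigma^2I_p$. By \eqref{eq:tweedie},
\[
\|M_G-M_{G'}\|=(\sigma^2-\sigma'^2)\,\|\partial_jf\|_1\le\frac{\sigma^2-\sigma'^2}{\sigma}\sqrt{\frac2\pi}
\le\frac{\sigma_1^2-\sigma_0^2}{\sigma_1}\sqrt{\frac2\pi}.
\]
Equality holds when $G$ is the point mass at $(0,\sigma_1)$ and
$G'=\N(0,(\sigma_1^2-\sigma_0^2)I_p)\otimes\delta_{\sigma_0}$. Both satisfy the condition in (H4), because
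$V>p(\sigma_1^2-\sigma_0^2)$.

As $m$ is unbounded, we truncate it at $\pm L$. This changes $\tau$ by at most $V/L$ on $\Theta_n$, and it changes
$\frac12\E\|M_G-M_{G'}\|$ by at most $V/L$ for pairs with defect zero. We apply Theorem \ref{thm:main}(i), and the proof
of (ii) with the pair above, to the truncated signal. We conclude by letting $L\to\infty$.

(b) The class is compact and hereditary, so we use \eqref{eq:hered}. The logarithm of the Laplace transform of $Q_G$ at
$u$ is $u^\top\Delta u/2+O(|u|)$. Hence $Q_G$ determines $\Delta$, and then the Laplace transform of the means. So
$\omega=0$.

(c) The class is compact and hereditary, and finite mixtures of multivariate Gaussian distributions are identifiable
\cite{YS}. So $\omega=0$.

(d) Write $\theta=(\mu,v)$, where $v$ is the variance, and recall that $\partial_vq_\theta=\frac12\partial_\mu^2q_\theta$.
Let $\phi\ge0$ be smooth, non-zero and supported in the interior of the rectangle. Set
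$\psi=\partial_v\phi+\frac12\partial_\mu^2\phi$. Integration by parts gives
\[
\int\psi\,d\theta=0,\qquad\int q_\theta\,\psi\,d\theta=0,\qquad
\int\mu\,q_\theta\,\psi\,d\theta=-\frac{d}{dx}\int q_\theta\,\phi\,d\theta\not\equiv0 .
\]
For small $c>0$, the measures $G_\pm=G_0\pm c\,\psi\,d\theta$ are distributions with $Q_{G_+}=Q_{G_-}$ and
$M_{G_+}\ne M_{G_-}$. Let $(G,G')$ be $(G_+,G_-)$ or $(G_-,G_+)$, with equal probabilities. Then $\E G=\E G'=G_0$, so
$\omega>0$ for every class that contains $G_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The constants $c,C>0$ may change from line to line. We let $d$ be the Euclidean distance truncated at one.

\smallskip\noindent\textbf{Reduction of the upper bound.}
With $\nu=\N(0,\sigma_0^2I_p)$, the $\chi^2$ divergences are bounded, so $t_n\le Cn^{-1/2}$. The set $\Theta$ is bounded
and finite-dimensional. Rounding atoms and weights to grids shows that $H(\varepsilon)\le C\varepsilon^{-C}$. Take
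$\varepsilon=n^{-c}$, with $c$ so small that $s\le C\varepsilon$, and $\delta=\sqrt\varepsilon$. As $\rho_n=0$, Theorem
\ref{thm:finite} gives $r_n(\alpha)\le\omega(\delta)+C\varepsilon^{1/4}$. It remains to prove that, for small $\delta$,
\begin{equation}\label{eq:modulus}
\omega(\delta)\le C\,\frac{\log\log(1/\delta)}{\log(1/\delta)} .
\end{equation}

Take a pair with defect at most $\delta$. Let $G_1,G_2\in\G$ be within $\delta$ of $\E G,\E G'$, with covariance matrices
$\Delta_1,\Delta_2$. Since $\theta\mapsto Q_\theta$ is Lipschitz, $\|Q_{G_1}-Q_{G_2}\|\le C\delta$. Let $g=f_G-f_{G'}$. By
\eqref{eq:tweedie}, the density of $M_G-M_{G'}$ is
\[
x_jg+(\Delta_1\nabla g)_j+\big((\Delta_1-\Delta_2)\nabla f_{G'}\big)_j,
\]
up to a remainder with expected $L^1$ norm at most $C\delta$. The norms $\|x_j^2g\|_1$ and $\|\partial_l^2g\|_1$ are at
most $C$. The Cauchy--Schwarz inequality gives $\|x_jg\|_1\le C\|g\|_1^{1/2}$. Taylor's formula gives
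$\|\partial_lg\|_1\le2\|g\|_1/h+h\|\partial_l^2g\|_1/2$ for all $h>0$, hence $\|\partial_lg\|_1\le C\|g\|_1^{1/2}$. With
$\kappa$ the operator norm of $\Delta_1-\Delta_2$, we obtain
\[
\E\|M_G-M_{G'}\|\le C\kappa+C\sqrt\delta .
\]

\smallskip\noindent\textbf{Bound on $\kappa$.}
We may assume that $\kappa=u^\top(\Delta_2-\Delta_1)u>0$ for a unit vector $u$. Consider the entire function
\[
F(z)=\int e^{\mathrm izu^\top\mu}\,dG_1-e^{-\kappa z^2/2}\int e^{\mathrm izu^\top\mu}\,dG_2 .
\]
Comparing the characteristic functions of $Q_{G_1}$ and $Q_{G_2}$ gives $|F|\le C\delta$ on $[-1,1]$. Also
$|F(z)|\le2\exp(|z|+\kappa|z|^2/2)$ for all $z$. Let $R=(8+2\sigma_1^2)/\kappa\ge2$. Then
$|F(\mathrm iR)|\ge e^{3R}-e^R\ge1$.

Apply Hadamard's three circles theorem to $\zeta\mapsto F((\zeta+1/\zeta)/2)$, with radii $1$,
$\varrho=R+\sqrt{R^2+1}$ and $2\varrho$. The map $\zeta\mapsto(\zeta+1/\zeta)/2$ sends the first circle to $[-1,1]$ and
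the point $\mathrm i\varrho$ to $\mathrm iR$. On the third circle, the logarithm of the modulus is at most $CR$. Hence
\[
0\le\frac{\log2}{\log(2\varrho)}\log(C\delta)+CR .
\]
Thus $\log(1/\delta)\le CR\log R$, so that $\kappa\le C\log\log(1/\delta)/\log(1/\delta)$. This proves \eqref{eq:modulus}.

\smallskip\noindent\textbf{Lower bound.}
We use moment matching, as in \cite{WY,Kotekal}. Let $k=\lceil3\log n/\log\log n\rceil$ and $\kappa=1/(4k)$. The
Gauss--Hermite quadrature with $k$ nodes provides a variable $\xi$, with $|\xi|\le2\sqrt k$, whose first $2k-1$ moments
are those of $Z\sim\N(0,1)$. Let $\mathbf e$ be the $j$-th basis vector. Under $G_1$, take
$\mu=\sqrt\kappa\,\xi\,\mathbf e$ and $\Delta=\sigma_0^2I_p$. Under $G_2$, take $\mu=0$ and
$\Delta=\sigma_0^2I_p+\kappa\,\mathbf e\mathbf e^\top$. Both belong to $\G$ for large $n$.

Expand the densities of $Q_{G_1}$ and $Q_{G_2}$ with respect to $\N(0,\sigma_0^2I_p)$ in Hermite polynomials. Using
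$\kappa^l(\E\xi^l)^2\le1$ and $(\E Z^l)^2\le l!$, we get
\[
\|Q_{G_1}-Q_{G_2}\|^2\le\sum_{l\ge2k}\frac{\kappa^l(\E\xi^l-\E Z^l)^2}{\sigma_0^{2l}\,l!}
\le2\sum_{l\ge2k}\sigma_0^{-2l}\Big(\frac1{l!}+\kappa^l\Big)\le\Big(\frac Ck\Big)^{2k}=o(n^{-2}).
\]
So the laws of $X$ under the priors $G_1^{\otimes n}$ and $G_2^{\otimes n}$ are at distance $o(1)$.

Take $a_i(X)=\operatorname{sign}(X_{ij})$. Under the second prior, $\tau=0$. Under the first, $\Var(\tau)\le1/n$ and,
with $\Phi$ the standard Gaussian distribution function,
\[
\E\tau=\E\big[\mu_j(2\Phi(\mu_j/\sigma_0)-1)\big]\ge c\,\E\mu_j^2=c\kappa .
\]
A valid interval must thus contain both zero and a point larger than $c\kappa/2$, with probability at least
$1-2\alpha-o(1)$. Hence $r_n(\alpha)\ge c\kappa/4$ for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counts}]
In each case, (H2) holds with $\nu=\delta_0$, and the class is compact and hereditary. We compute \eqref{eq:hered}.

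(a) The generating function of a Poisson mixture determines the Laplace transform of its intensity, hence its law.

(b) A negative binomial variable with mean $\mu$ and size $\gamma$ is Poisson with intensity $\mu\Gamma_\gamma/\gamma$,
where $\Gamma_\gamma$ is a gamma variable with shape $\gamma$. As in (a), $Q_G$ determines the law of this intensity. If
$b_0>0$, the probability that it is at most $x$ has order $x^\gamma$ as $x\downarrow0$. This determines $\gamma$. The
moments of the intensity then determine those of $\mu$, hence $G$. So $\omega=0$.

If $b_0=0$, let $G$ be the point mass at $(\mu,\gamma)=(b_1\gamma_0/\gamma_1,\gamma_0)$. Let $G'$ be the law of
$(b_1B,\gamma_1)$, where $B\sim\mathrm{Beta}(\gamma_0,\gamma_1-\gamma_0)$. For independent factors, $B\Gamma_{\gamma_1}$ has
the law of $\Gamma_{\gamma_0}$, so $Q_G=Q_{G'}$. The mean of $\mu$ is the same under $G$ and $G'$. As $Q_\theta(\{0\})$ is
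strictly decreasing in $\mu$, we have $M_{G'}(\{0\})<M_G(\{0\})$. So $\omega>0$.

(c) We have $Q_G=Q_{G'}$ if and only if the first $N$ moments of $G$ and $G'$ agree. In that case,
\[
\|M_G-M_{G'}\|=\sum_{x=0}^N\binom Nx\Big|\int\theta^{N+1}\,d(G-G')\Big|=2^N\Big|\int\theta^{N+1}\,d(G-G')\Big| .
\]
By duality, the supremum of the last integral is twice the uniform distance on $[b_0,b_1]$ from $\theta^{N+1}$ to the
polynomials of degree at most $N$. By Chebyshev's theorem, this distance is $2((b_1-b_0)/4)^{N+1}$. The formula follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Since $Q_G(\{x\})=(1-G(\{x\}))/2$, we have $\omega=0$. Say that $c\in\Theta^n$ is compatible with $x\in\X^n$ if
$c_i\ne x_i$ for all $i$. A uniformly random word is compatible with a given $x$ with probability $(2/3)^n$. Hence there
is a list of $L=\lceil(3/2)^n\rceil$ words such that a fraction at least $1-1/e$ of all $x$ have a compatible word $c(x)$
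in the list.

For such an $x$, set $a_i(x)=1$ if $c_i(x)$ is the larger of the two values different from $x_i$, and $a_i(x)=-1$
otherwise. Define the rule arbitrarily elsewhere. For any $\bt$ compatible with $x$,
\[
\tau(x,c(x))-\tau(x,\bt)\ge\frac1n\,\#\{i:\theta_i\ne c_i(x)\}.
\]
The right-hand side is at least $1/2$ for at least $2^{n-1}$ compatible words, which we call distant.

Draw $\bt$ uniformly from the list with probability $1/2$, and uniformly from $\Theta^n$ otherwise. Then
\[
\P(X=x,\ \bt=c(x))\ge\frac{2^{-n}}{2L}\ge\frac{3^{-n}}4,\qquad\P(X=x,\ \bt\text{ is distant})\ge\frac{3^{-n}}4 .
\]
Any value of $T$ has error at least $1/4$ on one of these two events. Summing over $x$ gives
$\P(|T-\tau|\ge1/4)\ge(1-1/e)/4>0.15$.
\end{proof}

\end{document}
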